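# CONSISTENT ORDER SELECTION FOR ARFIMA PROCESSES WITH UNIT ROOTS AND TIME-VARYING VOLATILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayesian information criterion (BIC) is known to identify the orders of an ARFIMA model when the search is confined to finitely many orders, a bounded range of memory parameters, and polynomials whose zeros stay away from the unit circle. This paper removes the three restrictions. For independent errors with slightly more than two moments, BIC is strongly consistent even when the true model has unit roots and the candidate orders grow like a small power of the sample size $n$. For heteroscedastic errors, the critical penalty per parameter is $\frac12g^*\log n$, where $g^*$ is the ratio of the peak to the average unconditional variance. Conditional heteroscedasticity, including long memory in volatility, does not affect this value. Thus BIC is consistent if $g^*<2$ and inconsistent if $g^*>2$. A rescaled BIC is consistent for every $g^*$.

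**1. Introduction.** A consistency theorem for an information criterion is most useful when it covers the search that is actually carried out. In fitting an autoregressive fractionally integrated moving average (ARFIMA) model, one seldom knows a bound on the orders, a range for the memory parameter, or the distance from the roots to the unit circle. One may also doubt that the error variance is constant over the sample.

For ARMA models, the classical theory of logarithmic penalties keeps the MA zeros away from the circle; see Hannan (1980) and Hannan and Deistler (1988). Without such a margin, the likelihood ratio of an overfitted model is no longer bounded in probability (Hannan (1982), Veres (1987)). Pötscher (1990) dispensed with a fixed order bound by modifying the search rule. Fractional autoregressions were treated by Beran, Bhansali and Ocker (1998).

The closest work is Huang, Chan, Chen and Ing (2022), hereafter HCCI. Building on Hualde and Robinson (2011), they proved that BIC is consistent in probability for mixed ARFIMA models. They assume fixed order bounds, a compact parameter space with all AR and MA zeros off the closed unit disc, and independent or conditionally heteroscedastic errors with four moments and constant unconditional variance. Cai (2026) lets the order bounds grow for a two-stage selector. That result requires a memory parameter in $(-1/2,1/2)$, independent sub-Gaussian errors, and a penalty exceeding $(n\log n)^{1/2}$ on the scale used below, which excludes BIC. Mendes (2026) allows a growing number of non-identified models, for bounded regression functions and errors with exponential moments.

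Let $\mathcal P_p$ be the set of real polynomials of degree at most $p$ that have constant term one and no zero in the *open* unit disc. We observe $y_1,\dots,y_n$ from
$$\alpha_0(B)(1-B)^{d_0}y_t=\beta_0(B)\varepsilon_t,\qquad y_t=\varepsilon_t=0\ \text{ for }t\le0,\tag{1.1}$$
where $B$ is the backshift operator and $d_0\in\mathbb R$. The polynomials $\alpha_0\in\mathcal P_{p_0}$ and $\beta_0\in\mathcal P_{q_0}$ are assumed to satisfy
$$\deg\alpha_0=p_0,\quad \deg\beta_0=q_0,\quad \alpha_0,\beta_0\text{ are coprime},\quad \alpha_0(1)\beta_0(1)\neq0.\tag{1.2}$$
The last condition only says that factors $1-B$ have been absorbed into $d_0$. All other unit roots, of any multiplicity, are allowed in either polynomial.

Candidate $(p,q)$ is fitted by conditional sum of squares:
$$\hat\sigma^2_{pq}=\inf_{d\in\mathbb R,\ \alpha\in\mathcal P_p,\ \beta\in\mathcal P_q}\ \frac1n\sum_{t=1}^n\{\beta^{-1}(B)\alpha(B)(1-B)^dy_t\}^2.\tag{1.3}$$
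Given $P_n\ge p_0$ and $Q_n\ge q_0$, let $(\hat p_n,\hat q_n)$ be any minimizer over $p\le P_n$, $q\le Q_n$ of
$$\phi(p,q)=n\log\hat\sigma^2_{pq}+(p+q)a_n,\qquad 0\le a_n=o(n).\tag{1.4}$$
BIC corresponds to $a_n=\log n$. Our aim is to determine the penalties for which
$$P\{(\hat p_n,\hat q_n)=(p_0,q_0)\}\to1.\tag{1.5}$$

Three obstacles arise. The fitted filters need not be bounded or summable, so uniform moment bounds for their derivatives are unavailable. The criterion is not the true likelihood, and the errors have few moments. Finally, overfitting gains an amount of the same order as the BIC penalty, so the exact constant is needed. We overcome these by working with the logarithm of the residual filter.

Section 2 treats independent errors. Section 3 finds the critical penalty under heteroscedasticity and gives the rescaled criterion. Examples and closing comments follow in Sections 4 and 5. The proofs occupy Section 6 and Appendix A.

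**2. The Case of Independent Errors.** In this section $\varepsilon_t=\sigma\xi_t$ with $\sigma>0$, and we assume:

**(I)** The $\xi_t$ are independent, $E\xi_t=0$, $E\xi_t^2=1$, and $\sup_tE|\xi_t|^s<\infty$ for some $s>2$.

The residuals of a candidate $(d,\alpha,\beta)$ are $H(B)\varepsilon_t$. Here, with $\delta=d-d_0$ and $k=p+q+p_0+q_0+1$,
$$H(z)=(1-z)^{\delta}\,\frac{\alpha(z)\beta_0(z)}{\beta(z)\alpha_0(z)}=\prod_{l=1}^k(1-\zeta_lz)^{\chi_l}=\sum_{j\ge0}h_jz^j,\qquad|\zeta_l|\le1.\tag{2.1}$$
We call $\zeta_l$ a *node* and $\chi_l$ its *charge*. The nodes of $\alpha$ and $\beta_0$ have charge $1$, those of $\beta$ and $\alpha_0$ have charge $-1$, and one further node, at $1$, has charge $\delta$. The nodes of $\alpha$ and $\beta$ are called *fitted*; they may equal zero. Define
$$F(z)=\log H(z)=\sum_{j\ge1}f_jz^j,\qquad f_j=-\frac1j\sum_{l=1}^k\chi_l\zeta_l^j.\tag{2.2}$$
Write $H\varepsilon$ for the sequence $H(B)\varepsilon_t$, and let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to sums over $t\le n$. With $x=(H-1)\varepsilon$, the *gain* of the candidate is
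$$\Delta(H)=\|\varepsilon\|^2-\|H\varepsilon\|^2=-2\langle\varepsilon,x\rangle-\|x\|^2.\tag{2.3}$$
Let $\Delta_{pq}=\|\varepsilon\|^2-n\hat\sigma_{pq}^2$ be its supremum over model $(p,q)$.

The argument runs as follows. A nonnegative gain forces $\sum_jf_j^2$ to be nearly as small as $1/n$. This in turn forces each node close to the circle to be accompanied by another. Only a cluster at a new frequency is expensive to locate, and together with its conjugate it uses at least four parameters. Each such cluster contributes at most about $2\sigma^2\log n$ to the gain. The strategy of localizing and then bounding a local entropy follows Gassiat and van Handel (2013), who applied it to mixtures.

**Theorem 2.1.** *Assume (1.1), (1.2) and (I).*

*(i) If $\liminf a_n/\log n>1/2$, there is $c>0$, depending only on $s$ and this lower limit, such that for $P_n,Q_n\le n^c$,*
$$P\{(\hat p_n,\hat q_n)=(p_0,q_0)\text{ for all large }n\}=1.$$

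*(ii) If $\limsup a_n/\log n<1/2$, $P_n\ge p_0+2$ and $Q_n\ge q_0+2$, then the probability in (1.5) tends to zero.*

**Remark 2.1.** Part (i), and the consistency statements of Section 3, remain true if (1.3) is restricted to smaller sets, provided model $(p_0,q_0)$ retains the true parameter. For BIC they therefore contain Theorems 2.1 and 3.1 of HCCI. On their compact space, HCCI also allow penalties that diverge arbitrarily slowly. By part (ii), that feature is lost once the margin is removed. The infimum (1.3) is unchanged if zeros on the circle are excluded, so the loss is not caused by including the boundary.

**3. The Case of Heteroscedastic Errors.** Following Cavaliere, Nielsen and Taylor (2017), we allow both unconditional and conditional heteroscedasticity:
$$\varepsilon_t=g^{1/2}(t/n)\,\xi_t,\qquad g^*=\sup_{[0,1]}g\Big/\int_0^1g(u)\,du.\tag{3.1}$$
The unknown function $g$ is nonrandom, right-continuous with left limits, continuous at $1$, and bounded away from zero. The $\xi_t$ are martingale differences with $E\xi_t^2=1$ for a filtration $(\mathcal F_t)_{t\in\mathbb Z}$. Write $E_t=E(\cdot\mid\mathcal F_t)$ and $\|X\|_r=(E|X|^r)^{1/r}$. As an alternative to (I), suppose that
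$$\sup_tE\xi_t^4<\infty,\qquad\sup_t\|E_{t-m}\xi_t^2-1\|_2=O(m^{-\iota}),\tag{3.2}$$
together with one of the following conditions, jointly referred to as (H).

**(H1)** $\iota>1/2$.

**(H2)** $\iota>0$ and $\sup_tE|\xi_t|^{s'}<\infty$ for some $s'>4$.

HCCI assume that $\xi_t^2-1$ is a moving average of martingale differences with bounded variances and coefficients $O(j^{-\iota'})$, $\iota'>1$. This gives (H1) with $\iota=\iota'-1/2$. In particular, stationary GARCH and GJR-GARCH errors with four moments are covered. Condition (H2) also admits long memory in volatility.

For $p\ge p_0$ and $q\ge q_0$, put $\nu_{pq}=\lfloor\min(p-p_0,q-q_0)/2\rfloor$.

**Theorem 3.1.** *Assume (1.1), (1.2), (3.1), and (I) or (H). For fixed $p\ge p_0$ and $q\ge q_0$,*
$$\frac{n\log(\hat\sigma^2_{p_0q_0}/\hat\sigma^2_{pq})}{\log n}\to2g^*\nu_{pq}\quad\text{in probability}.$$

The peak variance appears for the following reason. In the most volatile stretch of the sample, the errors contain a spurious sinusoid of energy about $2(\sup g)\log n$. Two extra AR and two extra MA parameters provide a notch filter that removes it, at negligible cost elsewhere.

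**Theorem 3.2.** *Make the assumptions of Theorem 3.1.*

*(i) If $\liminf a_n/\log n>g^*/2$ and $\log(1+P_n+Q_n)=o(\log n)$, then (1.5) holds.*

*(ii) If $\limsup a_n/\log n<g^*/2$, $P_n\ge p_0+2$ and $Q_n\ge q_0+2$, then the probability in (1.5) tends to zero. If also $P_n,Q_n\to\infty$, then $\hat p_n+\hat q_n\to\infty$ in probability.*

*(iii) If $g$ is constant, (H2) holds, and $\xi_t$ is strictly stationary and ergodic, then Theorem 2.1(i) holds, with $c$ now depending on the law of $(\xi_t)$ and the constants in (H2).*

Thus BIC fails when the peak variance exceeds twice the average. The penalty can be repaired without knowing $g$. Let $\hat e_t$ be the residuals of the fitted model $(P_n,Q_n)$. Split the sample into $\lfloor\log n\rfloor$ consecutive blocks $I$ whose lengths differ by at most one, and set
$$\hat g_n=\lfloor\log n\rfloor\,\max_I\sum_{t\in I}\hat e_t^2\Big/\sum_{t=1}^n\hat e_t^2.$$

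**Corollary 3.1.** *Make the assumptions of Theorem 3.1, and let $\log(1+P_n+Q_n)=o(\log n)$. Then $\hat g_n\to g^*$ in probability, and (1.5) holds with $a_n=\hat g_n\log n$.*

**4. Examples.** None of the following cases is covered by HCCI.

*Seasonal unit roots.* Let $(1+B+B^2+B^3)(1-B)^{d_0}y_t=(1-0.5B^4)\varepsilon_t$, where the errors are i.i.d. Student $t_3$. By Theorem 2.1, BIC almost surely selects $(3,4)$ for all large $n$, whatever the value of $d_0$.

*Long-memory stochastic volatility.* Let $\xi_t=\eta_t\exp(G_t-\operatorname{var}G_t)$ with $G_t=\sum_{j\ge1}\psi_j\eta'_{t-j}$. Here $\eta$ and $\eta'$ are independent standard Gaussian white noises, and $\psi_j=O(j^{-1/2-\iota})$ for some $\iota>0$. Then
$$\|E_{t-m}\xi_t^2-1\|_2^2=\exp\Big(4\sum_{j\ge m}\psi_j^2\Big)-1=O(m^{-2\iota}).$$
So (H2) holds, and BIC is strongly consistent when $g$ is constant.

*A variance break.* If the standard deviation doubles during one quarter of the sample, then $g^*=16/7>2$. Even for independent Gaussian errors, BIC then prefers $(p_0+2,q_0+2)$ to the true orders with probability tending to one. The criterion of Corollary 3.1 remains consistent.

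**5. Concluding Remarks.** Once the parameter space is unrestricted, the critical penalty depends on the errors only through the peak-to-average ratio of their unconditional variance. We do not decide the boundary case $a_n\sim\frac12g^*\log n$. The exponent $c$ is small and has not been optimized. All results are asymptotic and concern the global minimum in (1.3); finite-sample behavior is not studied here.

**6. Proofs.** Rescale so that $\int_0^1g=1$. Section 2 is then the case $g\equiv1$. Take $2<s\le4$ under (I), $s=4$ under (H), and $s'\le8$ under (H2).

Let $N$ be a large integer and put $\varepsilon_t=g^{1/2}(t/N)\xi_t$ for $1\le t\le N$. The sample size is $n=N$, except that for $g\equiv1$ it may be any integer in $(N/2,N]$. A statement holds *eventually* if it holds for all these $n$ outside events $\mathcal E_N$ with $P(\mathcal E_N)\to0$ and $P(\mathcal E_{2^l}\text{ infinitely often})=0$. For $g\equiv1$, such a statement is almost surely true for all large $n$. By Markov's inequality, nonnegative variables satisfy $X_N\le(\log N)^2EX_N$ eventually.

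Put
$$L=\lfloor N^b\rfloor,\qquad\kappa=N^{b'}.$$
We write $X\lesssim Y$ if eventually $X\le\kappa^AY$ for an absolute constant $A$. The number $b>0$ is arbitrary, subject to being small in terms of $s$ and $s'$. Then $b'>0$ is taken so small that each of the finitely many powers $\kappa^A$ below is $o(L^{\gamma/4})$, where $\gamma$ is given by Lemma 6.3. Constants $C$ do not depend on $N$ or $b$. Unless stated otherwise, bounds hold eventually and uniformly over candidates with $p,q\le\sqrt\kappa$, for which $k\le3\sqrt\kappa$. Define
$$v_t=\tfrac13\xi_t^2+\tfrac23E_{t-1}\xi_t^2,\qquad V(x)=\sum_{t\le n}v_t|x_t|^2,$$
$$\Gamma_N=\frac1N\sup_{\sum_j f_j^2=1}\ \sum_{t\le N}v_t\Big(\sum_{j=1}^Lf_j\varepsilon_{t-j}\Big)^2.$$

**6.1. Proofs of the theorems.** We use three results. The lemma is proved in Appendix A, and the propositions in Sections 6.2 and 6.3.

**Lemma 6.1.** *For large $N$, $E\Gamma_N\le C$; in particular, $\Gamma_N\lesssim1$. Under (I), eventually $\Gamma_N\le2g^*$. Under the conditions of Theorem 3.2(iii), eventually $\Gamma_N\le C$.*

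**Proposition 6.1.** *Eventually $\|\varepsilon\|^2=n(1+o(1))$, and the following statements hold.*

*(i) For an absolute constant $C_0$ and all $p,q\le\sqrt\kappa$,*
$$\Delta_{pq}\le g^*\{2J+C_0b(1+\Gamma_N)k\}\log N,\tag{6.1}$$
*where $J=\lfloor(p+q)/4\rfloor$. For a fixed pair with $p\ge p_0$ and $q\ge q_0$, one may take $J=\nu_{pq}$.*

*(ii) For a fixed pair with $p<p_0$ or $q<q_0$, $\Delta_{pq}\le-c_1n$ for some $c_1>0$.*

*(iii) If $p_0\le p\le\sqrt\kappa$ and $q_0\le q\le\sqrt\kappa$, the infimum (1.3) is attained, and every minimizer has $\|x\|\lesssim1$.*

**Proposition 6.2.** *For fixed $p\ge p_0$ and $q\ge q_0$, $\Delta_{pq}\ge\{2g^*\nu_{pq}-o_p(1)\}\log n$.*

*Proof of Theorem 3.1.* Let $b\downarrow0$ in (6.1) and use Lemma 6.1. Together with Proposition 6.2, this gives $\Delta_{pq}/\log n\to2g^*\nu_{pq}$ in probability, also for $(p,q)=(p_0,q_0)$. Now use $n\hat\sigma^2_{pq}=\|\varepsilon\|^2-\Delta_{pq}$. ∎

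*Proof of Theorems 2.1 and 3.2.* Put $m=p+q-p_0-q_0$. Since $n\hat\sigma^2_{p_0q_0}\le\|\varepsilon\|^2$, and the bound (6.1) is uniformly $o(n)$,
$$\phi(p,q)-\phi(p_0,q_0)\ge ma_n-(1+o(1))\max(\Delta_{pq},0).\tag{6.2}$$

For the consistency statements, choose $\epsilon>0$ with $a_n\ge g^*(1/2+3\epsilon)\log n$ for large $n$. By Lemma 6.1, there is a constant $\Gamma^*$, not depending on $b$, such that $\Gamma_N\le\Gamma^*$ with probability as close to one as desired. In Theorems 2.1(i) and 3.2(iii), this inequality holds eventually. Choose $b$ with $C_0b(1+\Gamma^*)\le\epsilon$, and put $c=b'/2$.

By (6.1), $\Delta_{pq}\le g^*(1/2+2\epsilon)m\log n$ for all $p,q\le n^c$ with $m$ larger than a constant. For these pairs, (6.2) is positive.

Finitely many pairs remain. If $p<p_0$ or $q<q_0$, Proposition 6.1(ii) and $a_n=o(n)$ make $\phi(p,q)-\phi(p_0,q_0)$ positive. Otherwise $m\ge1$ and $2\nu_{pq}\le m/2$. Applying (6.1) with $J=\nu_{pq}$ and a smaller $b$ again makes (6.2) positive. This proves Theorem 2.1(i) and Theorem 3.2(i) and (iii).

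For the inconsistency statements, Theorem 3.1 gives, for each fixed $\nu\ge1$,
$$\phi(p_0+2\nu,q_0+2\nu)-\phi(p_0,q_0)=\nu\{4a_n-(2g^*+o_p(1))\log n\}.$$
With probability tending to one, this is less than $-\nu c_2\log n$, where $c_2>0$ does not depend on $\nu$. Taking $\nu=1$ excludes $(p_0,q_0)$. By (6.2), every fixed pair has $\phi(p,q)-\phi(p_0,q_0)\ge-C_{pq}\log n$ with probability tending to one. Taking $\nu$ large therefore excludes any given finite set of pairs. ∎

*Proof of Corollary 3.1.* Proposition 6.1(iii) gives $\|\hat e-\varepsilon\|^2=o_p(n/\log n)$. By Lemma 6.3 below, $\sum_{t\in I}\xi_t^2=(1+o_p(1))|I|$ uniformly over the blocks. For any $\epsilon>0$, we have $g>g^*-\epsilon$ on some interval, and for large $n$ this interval contains a whole block. Hence $\hat g_n\to g^*$ in probability. The preceding proof is pathwise in $a_n$, so it applies to the random penalty. ∎

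**6.2. Proof of Proposition 6.1.** For a power series $G$, let $|G|_r$ be the $\ell^r$ norm of its coefficients, and let $|G|_{r,m}$ be the norm of those with index at most $m$. Put $\hat\varepsilon(z)=\sum_{t\le N}\varepsilon_tz^t$ and $\hat x(z)=\sum_{t\le n}x_tz^t$. For any sequence $w$,
$$\|Gw\|\le|G|_{1,N}\|w\|,\qquad\|Gw\|\le|G|_{2,N}\sup_{|z|=1}|\hat w(z)|,\tag{6.3}$$
where $\hat w$ is any polynomial whose coefficients agree with $w$ up to index $n$. If $G(0)=0$ and $|G|_{1,m}\le1$, then $|e^G-1|_{r,m}\le2|G|_{r,m}$ for $r=1,2$, and $|e^G-1-G|_{1,m}\le|G|_{1,m}^2$.

**Lemma 6.2.** *Let $\mathcal X$ be a fixed finite family of predictable real sequences, with $\Lambda=\log(L|\mathcal X|)\le N$. With probability at least $1-8/L$, for all $x\in\mathcal X$ and all upper limits of summation up to $N$,*

*(a) $2|\langle\varepsilon,x\rangle|\le V(x)+2g^*\Lambda$;*

*(b) $\langle\varepsilon,x\rangle^2\le Cg^*\Lambda\{V(x)+N^{-1}\}$ whenever $V(x)\le2^L$, with $C$ absolute.*

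*Proof.* We use the inequality $e^{u-u^2/6}\le1+u+u^2/3$ of Delyon (2009, Proposition 12). It holds because the logarithm of the ratio of the right side to the left vanishes at zero and has derivative $u^3/(9+9u+3u^2)$.

It follows that $\exp\{\theta\langle\varepsilon,x\rangle-\theta^2g^*V(x)/2\}$ is a supermartingale in the upper limit of summation. For (a), apply the maximal inequality with $\theta=\pm1/g^*$ at level $e^\Lambda$. For (b), apply it with $\theta=\pm2^l$, $|l|\le L$, at level $e^{2\Lambda}$. Then choose $|\theta|$ within a factor two of $[\Lambda/\{g^*(V(x)+N^{-1})\}]^{1/2}$. ∎

We use the lemma for $O(\kappa)$ families, so its conclusions hold eventually. The proviso in (b) is always met, because all filters to which we apply it have coefficients $\exp\{O(\kappa\log N)\}$ up to index $N$.

By Bernstein's inequality, the supremum of a trigonometric polynomial of degree $N$ is at most twice its maximum over $8N$ equally spaced points. Lemma 6.2 and the moment assumptions therefore give
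$$\sum_{t\le N}v_t\lesssim N,\qquad\max_{t\le N}v_t\lesssim N^{2/s},\qquad\sup_{|z|=1}|\hat\varepsilon(z)|\lesssim\sqrt N.\tag{6.4}$$

For $M=L,2L,4L,\ldots\le N$, put $w_j^M=(\sqrt M/j)\mathbf 1\{M<j\le2M\}$. A *wave* is a sequence of the form
$$W_t=e^{it\omega}\qquad\text{or}\qquad W_t=\sum_jw_j^Me^{ij\omega}\varepsilon_{t-j},\qquad\omega\in\mathbb R.$$
The next lemma is proved in Appendix A.

**Lemma 6.3.** *There is $\gamma\in(0,1)$, depending only on $s$ and $\iota$, with the following property. For $u_t=\xi_t^2-1$ and for $u_t=E_{t-1}\xi_t^2-1$, eventually*
$$\Big|\sum_{t\le m}u_tW_tW'_t\Big|\le NL^{-\gamma}\quad\text{for all }m\le N\text{ and all waves }W,W'.$$

Take $W=W'\equiv1$ and approximate $g$ uniformly by step functions. This gives $\|\varepsilon\|^2=n(1+o(1))$.

Let $[x]$ be the infimum of the total variations of complex measures $\mu$ on the waves such that $x_t=\int W_t\,d\mu$ for $t\le n$. For real $x$, Lemma 6.3 gives
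$$|V(x)-\|x\|^2|\le NL^{-\gamma}[x]^2.\tag{6.5}$$

The next two lemmas concern filters (2.1) with $\sum_l|\chi_l|\le\kappa$.

**Lemma 6.4.** $|F|_2^2\lesssim(1+\|x\|^2)/N$.

*Proof.* Let $r=\exp(-\kappa^2/N)$ and $S=\sum_{t\le N}r^{2t}\varepsilon_t^2$. Lemma 6.3, applied with $m=\lfloor N/\kappa^2\rfloor$, gives $S\ge C^{-1}N/\kappa^2$.

We first bound the local mass of $|\hat\varepsilon|^2$ from below. Cut the circle into $\lfloor N/\kappa^6\rfloor$ equal arcs, each of length $2\eta$. For the arc $I$ with center $\omega$,
$$\int_I|\hat\varepsilon(re^{i\theta})|^2d\theta=2\eta S+4\sum_{t\le N}r^t\varepsilon_tR_t,\qquad R_t=\sum_{j<t}\frac{\sin j\eta\,\cos j\omega}{j}\,r^{t-j}\varepsilon_{t-j}.$$
By Lemma 6.2(b),
$$R_t^2\le C\log N\Big\{\eta+\sum_{j<t}j^{-2}\sin^2(j\eta)\,v_{t-j}\Big\}.$$
Since $\sum_jj^{-2}\sin^2(j\eta)\le2\eta$, the product of $v_t$ and the braces has mean $O(\eta)$. This follows from independence under (I), and from the Cauchy–Schwarz inequality under (H). Hence $\sum_tv_tR_t^2\le C\eta N\log^3N$ for all arcs.

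A second use of Lemma 6.2(b) gives $|\sum_tr^t\varepsilon_tR_t|\le C\kappa^3\log^2N=o(\eta S)$. So each arc carries mass at least $\eta S$. Consequently, any union $U$ of at most $2k$ arbitrary arcs has length
$$|U|\le\frac2S\int_U|\hat\varepsilon(re^{i\theta})|^2d\theta+8k\eta.\tag{6.6}$$

Next, the coefficients of $(H-1)\hat\varepsilon$ up to index $n$ are the $x_t$. On the circle of radius $r_0=e^{-1/N}$ we have $|H|\le(2N)^\kappa$, while $(r/r_0)^{2n}\le e^{1-\kappa^2}$. The coefficients beyond $n$ thus contribute $o(1)$ to Parseval's identity at radius $r$. Hence
$$\int_{-\pi}^{\pi}|(H-1)\hat\varepsilon|^2(re^{i\theta})\,d\theta\le2\pi(1+\|x\|^2).$$

Let $\psi(\theta)=\operatorname{Re}F(re^{i\theta})$, which has mean zero. Its derivative is a ratio of trigonometric polynomials whose numerator has degree at most $k$. Hence every set $\{|\psi|>u\}$, $u>0$, is a union of at most $2k$ arcs. Integrate (6.6) over these sets against $2u\,du$, $0<u<1$, and use $\min(|\psi|,1)\le2|H-1|$. The result is
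$$\int\min(\psi^2,1)\,d\theta\le C(1+\|x\|^2)/S+8k\eta\lesssim(1+\|x\|^2)/N.$$
Since $|\psi|\le\kappa\log N$, the same bound holds for $\int\psi^2d\theta=\pi\sum_jf_j^2r^{2j}$. This controls the terms with $j\le N/\kappa^2$. The others sum to at most $2\kappa^4/N$, because $|f_j|\le\kappa/j$. ∎

Split $x$ into a short-lag part and a remainder:
$$x_t^S=\sum_{j\le L}f_j\varepsilon_{t-j},\qquad x^R=x-x^S.$$

**Lemma 6.5.** *If $\|x\|^2\le N^{1-b}$, then $[x^R]\lesssim(1+\|x\|^2)/\sqrt N$.*

*Proof.* Define $m$ by $1/m=\kappa^A(1+\|x\|^2)/N$, with $A$ chosen by Lemma 6.4 so that $|F|_2^2\le1/m$. Then $m\ge\kappa$. Put $\rho=1-1/m$ and $F_\rho(z)=F(\rho z)$. By the Cauchy–Schwarz inequality, $|F_\rho|\le1$ on the disc. Write
$$F=F_\rho+\Phi_+-\Phi_-,\qquad\Phi_\pm(z)=\sum_l\max(\pm\chi_l,0)\log\frac{1-\zeta_lz}{1-\rho\zeta_lz}.$$
For $|w|\le1$ we have $|1-w|/|1-\rho w|\le2/(1+\rho)\le e^{1/m}$. Hence $\operatorname{Re}\Phi_\pm\le1$ on the disc. Also
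$$|\Phi_\pm|_2^2\le\kappa^2\sum_j\min(m^{-1},j^{-1})^2\le3\kappa^2/m.$$

Let $e_2(w)=e^w-1-w$. The identity $e^{\Phi_-}H=e^{F_\rho+\Phi_+}$ yields
$$x-F\varepsilon=(1-e^{\Phi_-})x+R\varepsilon,\qquad R=e_2(F_\rho+\Phi_+)-e_2(\Phi_-).$$
For $\operatorname{Re}w\le2$ we have $|e^w-1|\le C|w|$ and $|e_2(w)|\le C|w|^2$. So the analytic function $(1-e^{\Phi_-})\hat x+R\hat\varepsilon$ has Hardy $\mathcal H^1$ norm at most
$$C\kappa\|x\|/\sqrt m+C\kappa^2\sup_{|z|=1}|\hat\varepsilon|/m\lesssim(1+\|x\|^2)/\sqrt N.$$
Its coefficients up to index $n$ are those of $x-F\varepsilon$. Fourier inversion therefore gives the same bound for $[x-F\varepsilon]$.

It remains to treat the lags $j>L$ in $F\varepsilon$. We use the reproducing filter of Ostrovsky, Harchaoui, Juditsky and Nemirovski (2016); see also Ostrovskii (2024, Proposition 2.2). Put $\sigma_j=-jf_j$. All windows $(\sigma_{u+1},\dots,\sigma_{u+M})$, $u\ge0$, lie in one subspace of $\mathbb C^M$ of dimension at most $k$. Some row $l$ of the orthogonal projector $\Pi$ onto this subspace has squared norm at most $k/M$. For $M<j\le2M$,
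$$\sigma_j=\sum_{l'=1}^M\Pi_{ll'}\,\sigma_{j-l+l'},$$
and only indices in $[1,3M]$ occur.

Thus, on $(M,2M]$, $\sigma$ is a convolution of two sequences with $\ell^2$ norms at most $\sqrt{k/M}$ and $3M|F|_2$. It follows that $\sigma_j=\int e^{ij\omega}\mu(d\omega)$ there, with $\|\mu\|\le3\sqrt{kM}\,|F|_2$. Since $f_j=-M^{-1/2}w_j^M\sigma_j$, this range of lags contributes at most $3\sqrt k\,|F|_2$ to $[x^R]$. Sum over the $O(\log N)$ values of $M$ and apply Lemma 6.4. ∎

The last ingredient is deterministic and is proved in Appendix A.

**Lemma 6.6.** *Fix $A$, and consider the candidates in model $(p,q)$ with $|F|_2\le\kappa^AN^{-1/2}$. Let $J$ be as in Proposition 6.1(i). For large $N$, the corresponding series $F$ can be partitioned into at most $(N+1)^JL^{12k}$ cells of $|\cdot|_{2,N}$-diameter at most $N^{-1/2}/L$. They can also be partitioned into at most $L^{12k}$ cells of $|\cdot|_{2,L}$-diameter at most $N^{-1/2}/L$.*

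We now prove the proposition in four steps.

*Step 1: reduction to a finite set.* Suppose $|\delta|>\kappa/2$. Then $k/|\delta|\to0$, so $F(z/\delta)\to-z$ coefficientwise. Hence $h_j/\delta^j\to(-1)^j/j!$ for each fixed $j$, uniformly over such candidates. By Lemma 6.3, there is almost surely a first $\tau$ with $\xi_\tau\ne0$. For a fixed $j>1/b'$,
$$(H\varepsilon)_{\tau+j}=(1+o(1))\,\varepsilon_\tau(-\delta)^j/j!,$$
which eventually exceeds $N$ in modulus. These candidates can be discarded. The remaining parameter set is compact and has $\sum_l|\chi_l|\le\kappa$.

Round $\delta$, and the real and imaginary parts of the fitted nodes, toward zero to multiples of $N^{-4}$. This gives a nonrandom subset $\mathcal N_{pq}$ of model $(p,q)$, and it changes $F$ by at most $2kN^{-3}$ in $|\cdot|_{1,N}$. If $\|H\varepsilon\|^2\le3N$, then by (6.3) it changes $H\varepsilon$ by at most $N^{-2}$ in norm, and the gain by $o(1)$. It therefore suffices to work in $\mathcal N=\bigcup_{p,q\le\sqrt\kappa}\mathcal N_{pq}$.

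Since $\log|\mathcal N|=O(\sqrt\kappa\log N)$, Lemma 6.2(b) gives
$$\langle\varepsilon,w\rangle^2\lesssim V(w)+N^{-1}\tag{6.7}$$
for each family of predictable sequences $w$ used below. Each is indexed by at most two members of $\mathcal N$ and a lag.

*Step 2: localization.* Let $H\in\mathcal N$ have $\Delta(H)\ge-1$. By (2.3) and (6.7),
$$\|x\|^4\lesssim1+V(x).$$
With (6.4), this first gives $\|x\|^2\lesssim N^{2/s}$, so Lemma 6.5 applies. By Lemmas 6.1 and 6.4 and (6.3), both $V(x^S)$ and $\|x^S\|^2$ are $\lesssim1+\|x\|^2$. Applying (6.5) to $x^R$ now yields
$$\|x\|^4\lesssim1+\|x\|^2+L^{-\gamma}(1+\|x\|^2)^2.$$
The last term is absorbed on the left. Hence
$$\|x\|\lesssim1,\qquad|F|_2\lesssim N^{-1/2},\qquad[x^R]\lesssim N^{-1/2}.\tag{6.8}$$
Together with Step 1, this proves (iii).

*Step 3: underfitting.* Put $x_t^\circ=\sum_{j>L}h_j\varepsilon_{t-j}$. For $0\le j\le L$, the sequence $(x^\circ_{t+j})_t$ is predictable. By (6.7) and (6.4),
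$$|\langle B^j\varepsilon,x^\circ\rangle|\lesssim N^{1/s}(1+\|x^\circ\|).$$
Similarly, $|\langle B^j\varepsilon,B^{j'}\varepsilon\rangle|\lesssim N^{1/2+1/s}$ for distinct $j,j'\le L$, while $\|B^j\varepsilon\|^2=n(1+o(1))$. Since $b$ is small, every real polynomial $G$ of degree at most $L$ satisfies
$$\|G\varepsilon\|^2=(1+o(1))n|G|_2^2,\qquad|\langle G\varepsilon,x^\circ\rangle|\le L^{-1}\sqrt N\,|G|_2(1+\|x^\circ\|).\tag{6.9}$$
Taking $G=\sum_{j\le L}h_jz^j$ gives
$$\|H\varepsilon\|^2\ge(1-o(1))\,n\Big(1+\sum_{j=1}^Lh_j^2\Big).$$

Fix a pair with $p<p_0$ or $q<q_0$. We claim that, for some $j_0$, the sum $\sum_{j=1}^{j_0}h_j^2$ is bounded away from zero on this model. Otherwise there is a sequence of candidates with $h_j\to0$ for every $j\ge1$. Since $h_1=-\delta+O(1)$, compactness gives a limit with $(1-z)^\delta\alpha\beta_0=\beta\alpha_0$. Then $\delta$ is an integer, and (1.2) forces $\alpha_0\mid\alpha$ and $\beta_0\mid\beta$. This is impossible, and (ii) follows.

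*Step 4: the gain.* Let $H\in\mathcal N_{pq}$ have $\Delta(H)\ge-1$, so that (6.8) holds. The sequence $x^R-x^\circ$ is obtained by applying the terms of $H-1-F$ with index at most $L$ to $\varepsilon$. Its norm is at most $L|F|_2^2\|\varepsilon\|\lesssim L/\sqrt N$. So (6.9) gives $\langle x^S,x^R\rangle=o(1)$, and
$$\Delta(H)=\{-2\langle\varepsilon,x^R\rangle-\|x^R\|^2\}+\{-2\langle\varepsilon,x^S\rangle-\|x^S\|^2\}+o(1).\tag{6.10}$$
From each cell of Lemma 6.6 that meets $\mathcal N_{pq}$, choose a nonrandom representative in $\mathcal N_{pq}$. Let $H_1$ and $H_2$ represent the cells of $H$ in the first and second partitions.

For the first bracket, note that $|F_1-F|_{1,N}\le1/L$ and
$$x_1-x=(e^{F_1-F}-1)(\varepsilon+x).$$
Also $\sup_{|z|=1}|\hat\varepsilon+\hat x|\lesssim\sqrt N$. By (6.3), both $\|x_1-x\|$ and $\|x_1^S-x^S\|$ are $\lesssim1/L$. Lemma 6.5 then gives $[x_1^R]\lesssim N^{-1/2}$. By (6.5),
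$$V(x^R-x_1^R)\lesssim L^{-\gamma},\qquad V(x_1^R)=\|x^R\|^2+o(1).$$
In view of (6.7), the first bracket equals $-2\langle\varepsilon,x_1^R\rangle-V(x_1^R)+o(1)$. Lemma 6.2(a), applied to the representatives, bounds it by $2g^*(J+13bk)\log N+o(1)$.

For the second bracket, $V(x^S-x_2^S)\le\Gamma_NL^{-2}$, so $\langle\varepsilon,x^S-x_2^S\rangle=o(1)$. By (6.9), $V(x_2^S)\le5\Gamma_N\|x^S\|^2+o(1)$. Lemma 6.2(b), now with $\Lambda\le13bk\log N$, gives
$$2|\langle\varepsilon,x_2^S\rangle|\le\|x^S\|^2+Cg^*bk(1+\Gamma_N)\log N+o(1),$$
with $C$ absolute. Substituting both bounds in (6.10) proves (i). ∎

**6.3. Proof of Proposition 6.2.** Take $n=N$ and $\nu=\nu_{pq}\ge1$; the case $\nu=0$ is trivial. Fix a small $\epsilon>0$. Choose a Lipschitz function $\psi$ with $\int\psi^2=1$, supported in a subinterval of $(0,1)$ on which $g\ge g^*/(1+\epsilon)^2$. With $K=\lfloor N/L\rfloor$, define
$$\omega_l=1+l/K,\qquad\psi_t^l=\sqrt{2/N}\,\psi(t/N)\cos(t\omega_l),\qquad1\le l\le K.$$
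Constants in $O(\cdot)$ terms may depend on $\psi$ and $\nu$.

Summation by parts and Lemma 6.3 show that, for each of the weights $\lambda_t=1$, $\xi_t^2$ and $E_{t-1}\xi_t^2$,
$$\max_{l\ne l',\,m\le N}\Big|\sum_{t\le m}\lambda_t\psi^l_t\psi_t^{l'}\Big|+\max_l\Big|\sum_{t\le N}\lambda_t(\psi_t^l)^2-1\Big|=O_p(L^{-\gamma}).\tag{6.11}$$

*Step 1: large Fourier coefficients.* This step is a tapered form of the lower bound for the maximum of the periodogram; compare An, Chen and Hannan (1983) and Davis and Mikosch (1999). We prove it by the truncated second moment method.

Let $\tau=\sqrt N/L$, and let $\xi'_t$ be $\xi_t\mathbf 1\{|\xi_t|\le\tau\}$ minus its $\mathcal F_{t-1}$-conditional mean. Then
$$E|\xi_t-\xi_t'|\le C\tau^{1-s},\qquad E|\xi_t^2-\xi_t'^2|\le C\tau^{1-s/2}.$$
For small $b$, replacing $\xi$ by $\xi'$ therefore preserves (6.11), and it changes $\langle\xi,\psi^l\rangle$ by $o_p(1)$ uniformly in $l$.

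Let $C_t^{ll'}=\sum_{u\le t}(E_{u-1}\xi_u'^2)\psi_u^l\psi_u^{l'}$. Consider the first time at which $|C_t^{ll'}|>L^{-\gamma/2}$ for some $l\ne l'$, or $C_t^{ll}>1+L^{-\gamma/2}$ for some $l$. For this step only, set all $\psi_t^l$ to zero from that time onward. This rule is predictable. The event $\mathcal A$ that it is never triggered and $\min_lC_N^{ll}\ge1-L^{-\gamma/2}$ has probability tending to one.

Put $\theta=\sqrt{2\log K}/(1+\epsilon)$ and $Z_l=\prod_{t\le N}(1+\theta\xi_t'\psi_t^l)$. The factors are uniformly $1+o(1)$, and $EZ_l=1$. We use two families of supermartingales. The first is the running product for $Z_lZ_{l'}$ times $\exp(-\theta^2C_t^{ll'})$. The second, obtained from Taylor's formula, is the running product for $Z_l^u$ times $\exp[-\{u(u-1)+o(1)\}\theta^2C_t^{ll}/2]$, where $u=1\pm\epsilon$. They give
$$EZ_lZ_{l'}\le1+o(1)\quad(l\ne l'),\qquad EZ_l^{1+\epsilon}\le K^{\epsilon/(1+\epsilon)+o(1)},$$
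$$E(Z_l^{1-\epsilon}\mathbf 1_{\mathcal A})\le\exp[-\{\epsilon(1-\epsilon)-o(1)\}\theta^2/2].$$

Divide the indices into $\nu$ groups of nearly equal size, and fix one group. By the second bound, $\bar Z_l=\min(Z_l,K/\log N)$ has mean $1-o(1)$. By the first, the group average of the $\bar Z_l$ has second moment at most $1+o(1)$. So this average tends to one in probability. Since
$$\max_lZ_l^\epsilon\ge\sum_lZ_l\Big/\sum_lZ_l^{1-\epsilon},$$
the third bound gives $\max_l\log Z_l\ge(1-\epsilon-o_p(1))\theta^2/2$.

By (6.11), $\log Z_l=\theta\langle\xi,\psi^l\rangle-(1+o_p(1))\theta^2/2$ uniformly in $l$. Hence $\max_l\langle\xi,\psi^l\rangle\ge(1-\epsilon/2-o_p(1))\theta$ in each group.

Finally,
$$\langle\varepsilon,\psi^l\rangle-\sqrt{g^*}\langle\xi,\psi^l\rangle=\langle\varepsilon,(1-\sqrt{g^*/g})\psi^l\rangle,$$
and Lemma 6.2(b) bounds this by $C\epsilon\sqrt{g^*\log N}$. Therefore, with probability tending to one, there are distinct $l_1,\dots,l_\nu$ such that $w=\sum_j\psi^{l_j}$ satisfies
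$$\|w\|^2=\nu+o(1),\qquad\langle\varepsilon,w\rangle\ge\nu(1-C\epsilon)\sqrt{2g^*\log K},\tag{6.12}$$
with $C$ absolute.

*Step 2: removing the sinusoids.* Let $M=N/\sqrt{\log N}$ and $\rho=1-1/M$. Consider the notch filter (Nehorai (1985))
$$H(z)=\prod_{j=1}^\nu\prod_\pm\frac{1-e^{\pm i\omega_{l_j}}z}{1-\rho e^{\pm i\omega_{l_j}}z}.$$
It belongs to model $(p,q)$: take $d=d_0$, and multiply $\alpha_0$ and $\beta_0$ by its numerator and denominator. Each factor has coefficient $\ell^1$ norm at most $2$, and modulus at most $e^{1/M}$ on the circle.

Let $\mathbf T$ be $e^{-2\nu/M}$ times the $N\times N$ matrix of $H(B)$. Then $\mathbf T$ is a contraction. The operator $1-e^{i\omega}B$ maps $\psi(t/N)e^{it\omega}$ to a sequence that is uniformly $O(1/N)$, and $(1-\rho e^{i\omega}z)^{-1}$ has coefficient $\ell^1$ norm $M$. Hence all entries of $\mathbf Tw$ and $\mathbf T^\top\mathbf Tw$ are $O(MN^{-3/2})$.

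Since $\sum_tv_t\le2N$ by Lemma 6.3, we get $V(\mathbf T^\top\mathbf Tw)=O(1/\log N)$. Lemma 6.2(b), applied over the at most $N^\nu$ choices of indices, gives $\langle\varepsilon,\mathbf T^\top\mathbf Tw\rangle=O_p(1)$.

The matrix $\mathbf I-\mathbf T^\top\mathbf T$ lies between $\mathbf 0$ and $\mathbf I$. The Cauchy–Schwarz inequality for its quadratic form gives
$$\|\varepsilon\|^2-\|\mathbf T\varepsilon\|^2\ge\{\langle\varepsilon,w\rangle-O_p(1)\}^2/\|w\|^2.$$
The left side exceeds $\Delta(H)$ by at most $(e^{4\nu/M}-1)\|\varepsilon\|^2=O_p(\sqrt{\log N})$. By (6.12),
$$\Delta_{pq}\ge\{2\nu g^*(1-C\epsilon)^2(1-b)-o_p(1)\}\log N.$$
Let $\epsilon$ and $b$ tend to zero. ∎

## APPENDIX A: PROOFS OF LEMMAS 6.1, 6.3 AND 6.6

We use the inequality of von Bahr and Esseen (1965): martingale differences satisfy $E|\sum_tX_t|^r\le C\sum_tE|X_t|^r$ for $1\le r\le2$.

*Proof of Lemma 6.1.* With $\mathbf e_t=(\varepsilon_{t-1},\dots,\varepsilon_{t-L})^\top$, $N\Gamma_N$ is the operator norm of $\sum_{t\le N}v_t\mathbf e_t\mathbf e_t^\top$.

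Under (I), the mean of this matrix is diagonal, with entries at most $g^*N$. Each entry is a sum of $L$-dependent variables with bounded moments of order $s/2$. Splitting it into $L+1$ sums of independent variables bounds its mean absolute deviation by $CLN^{2/s}$. The expected norm of the centered matrix is thus at most $CL^3N^{2/s}$. This is a power of $N$ below the first, and the claims follow.

Under (H), let $I_l=((l-1)L,lL]\cap[1,N]$, $I_l^+=I_{l-1}\cup I_l$ and $\mathcal G_l=\mathcal F_{(l-2)L}$. Put
$$\mathbf A_l=\sum_{t\in I_l}v_t\mathbf e_t\mathbf e_t^\top,\qquad T_l=\sum_{t\in I_l^+}v_t,\qquad\mathbf A_l'=\mathbf A_l\mathbf 1\{T_l\le N^{1/8}\}.$$
Then $\operatorname{tr}\mathbf A_l\le3g^*T_l^2$ and $ET_l\le2L$. We bound three contributions.

First consider the discarded terms. Under (H1), $\operatorname{var}T_l\le CL$, by the mixingale argument of McLeish (1975). Indeed, the variables $(E_{t-2^j}-E_{t-2^{j+1}})v_t$ have norm $O(2^{-j\iota})$ and are uncorrelated at distances beyond $2^j$, and $\sum_j2^{j(1/2-\iota)}<\infty$. Hence
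$$ET_l^2\mathbf 1\{T_l>N^{1/8}\}\le4\operatorname{var}T_l\le CL.$$
Under (H2), the same expectation is at most $CL^4N^{-(s'-4)/16}$. So the expected norm of $\sum_l(\mathbf A_l-\mathbf A_l')$ is at most $CN$. Under (H2), it is bounded by a smaller power of $N$.

Second, the matrices $\mathbf A'_l-E(\mathbf A'_l\mid\mathcal G_l)$ are martingale differences along even $l$ and along odd $l$. Their Frobenius norms are $O(N^{1/4})$, so their sum has expected norm $O(N^{3/4})$.

Third, for a unit vector $f$, the conditional Burkholder and Jensen inequalities give
$$f^\top E(\mathbf A'_l\mid\mathcal G_l)f\le\sum_{t\in I_l}E\{v_t^2+(f^\top\mathbf e_t)^4\mid\mathcal G_l\}\le C\sum_{t\in I_l^+}E(\xi_t^4\mid\mathcal G_l).$$
The right side does not involve $f$, and its sum over $l$ has mean at most $CN$. This proves $E\Gamma_N\le C$.

Under (H2), $\sum_l\sum_{t\in I_l^+}\{E(\xi_t^4\mid\mathcal G_l)-\xi_t^4\}$ is a sum of two martingales and has mean absolute value $O(LN^{4/s'})$. Eventually, therefore, $\Gamma_N\le CN^{-1}\sum_{t\le N}\xi_t^4+o(1)$. The ergodic theorem finishes the proof. ∎

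*Proof of Lemma 6.3.* The kernels satisfy
$$\sum_j(w_j^M)^2\le1,\qquad\max_jw_j^M\le L^{-1/2},\qquad\sum_j|w^M_{j+1}-w_j^M|\le2L^{-1/2}.$$
Put $Y_t=1+\sum_M\sum_{j<t}(w_j^M)^2v_{t-j}$, so that $EY_t\le C\log N$. Lemma 6.2(b), on a grid of frequencies, gives $|W_t|^2\le CY_t\log N$ for all waves and all $t\le N$.

Divide time into blocks of length $\ell=\lceil L^{1/4}\rceil$, and let $t'$ be the first time in the block containing $t$. For a wave of frequency $\omega$, the sequence $e^{-it\omega}W_t$ differs from its value at $t'$ by at most
$$D_t=\sum_M\sum_{j<t}|w^M_{t-j}-w^M_{t'-j}|\,|\varepsilon_j|,\qquad\|D_t\|_s\le CL^{-1/4}\log N.$$
For each block, let $U$ be the supremum of $|\sum u_te^{it\omega}|$ over $\omega$ and over initial segments of the block. The sum in the lemma is then bounded, uniformly, by
$$C\log N\Big\{\sum_{\text{blocks}}UY_{t'}+\sum_{t\le N}|u_t|(D_tY_{t'}^{1/2}+D_t^2)\Big\}.\tag{A.1}$$
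The second sum has mean $O(NL^{-1/4}\log^2N)$. This follows from independence under (I), and from Hölder's inequality under (H).

To bound $EU$, suppose first that $u_t$ is a martingale difference sequence with bounded moments of order $s/2$, as it is under (I). Truncate at $\ell^{1/4}$ and recenter. The discarded part contributes $O(\ell^{1-(s-2)/8})$. The bounded part contributes $O(\ell^{3/4}\log\ell)$, by Azuma's inequality on a grid.

Under (H), use
$$u_t=\sum_{j=0}^{m-1}(E_{t-j}-E_{t-j-1})u_t+E_{t-m}u_t.\tag{A.2}$$
This expresses $u_t$ as $m$ martingale difference sequences with bounded variances, plus a term of norm $O(m^{-\iota})$. Taking $m=\lceil\ell^{1/8}\rceil$ gives $EU=O(\ell^{7/8}\log\ell+\ell^{1-\iota/8})$. Taking $m=\lceil L^{1/4}\rceil$ gives
$$\|Y_t-EY_t\|_2=O\{(L^{-1/4}+L^{-\iota/4})\log N\}.$$

Under (I), $U$ and $Y_{t'}$ are independent. Under (H),
$$E(UY_{t'})\le EU\,EY_{t'}+C\ell\,\|Y_{t'}-EY_{t'}\|_2.$$
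In both cases, (A.1) has mean $O(NL^{-2\gamma}\log^3N)$ for some $\gamma>0$ depending only on $s$ and $\iota$. Markov's inequality completes the proof. ∎

*Proof of Lemma 6.6.* Put $\rho=1-L/N$ and $z_l=\rho\zeta_l$. Let $\varphi(z)=\sum_{j\ge1}\varphi_jz^j$ be a finite Blaschke product that vanishes at $0$ and has all its zeros in $|z|\le\rho$. On the circle, $|\varphi'|$ is a sum of Poisson kernels, each with mean square at most $2N/L$. By (2.2),
$$\Big|\sum_l\chi_l\varphi(z_l)\Big|=\Big|\sum_jj\varphi_j\rho^jf_j\Big|\le|\varphi'|_2|F|_2\le(\deg\varphi)\,\kappa^A\sqrt{2/L}.\tag{A.3}$$
For the pseudohyperbolic distance $\varrho(z,z')=|z-z'|/|1-\bar zz'|$, the identity $1-\varrho^2=(1-|z|^2)(1-|z'|^2)/|1-\bar zz'|^2$ gives
$$|z-z'|\le4(1-|z|)/\{1-\varrho^2(z,z')\}.\tag{A.4}$$

Let $\Omega_0$ consist of $0$, $\pi$, and the arguments of the nodes of $\alpha_0$ and $\beta_0$. Let $I_l$ be the closed interval with center $\arg\zeta_l$ and radius $L(1-|z_l|)$. Call node $l$ *free* if $I_l\subset(0,\pi)\setminus\Omega_0$. A free node is fitted and has $1-|z_l|\le2/L$. By (A.4):

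(∗) If $l$ is free and $1-\varrho^2(z_l,z_{l'})\ge L^{-1/2}$, then $\arg\zeta_{l'}\in I_l$. In particular, $l'$ is a fitted node.

Let $J_0$ be the largest number of free nodes with pairwise disjoint intervals. We show that $J_0\le J$, and then count the cells.

*Step 1: arbitrary orders.* For a free node $l$, apply (A.3) to the Blaschke product with zeros $0$ and $z_{l'}$, $l'\ne l$. This gives $|\varphi(z_l)|\le1/2$, so one of the $k$ factors has modulus at most $2^{-1/k}$ at $z_l$. It cannot be the factor $z$. By (∗), a second fitted node has its argument in $I_l$. Counting conjugates as well, we obtain $4J_0\le p+q$.

*Step 2: fixed $p\ge p_0$ and $q\ge q_0$.* Suppose that $J_0>\nu_{pq}$ along a sequence of candidates with $N\to\infty$. Since $f_1\to0$, $\delta$ is bounded. Pass to a subsequence along which $\delta$, all $z_l$ and all $\varrho(z_l,z_{l'})$ converge, and along which $J_0$ and the labels of the $J_0$ free nodes are constant.

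Call two nodes equivalent if their limiting distance is less than one. This is an equivalence relation, since it means that their hyperbolic distance stays bounded. For a class $\mathcal C$, let $\Theta$ be the Blaschke product whose zeros are the $z_l$ outside $\mathcal C$. At the nodes of $\mathcal C$, $|\Theta|\to1$. By the Schwarz–Pick lemma and (A.4), the values of $\Theta$ at these nodes differ by $o(1)$. Applying (A.3) to $z^m\Theta$ gives
$$\sum_{l\in\mathcal C}\chi_lz_l^m\to0\qquad\text{for every }m\ge1.$$
Call the nodes of one class that share a given nonzero limit a *group*. By the Vandermonde determinant, the limiting charges in each group sum to zero.

By (1.2), a group containing a node of $\alpha_0$ contains neither a node of $\beta_0$ nor the node of charge $\delta$. It therefore contains at least as many nodes of $\alpha$ as of $\alpha_0$. The same holds for $\beta$ and $\beta_0$.

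By (∗), the group of each of the $J_0$ free nodes consists of fitted nodes with arguments in that node's interval. Its total charge is zero, so it contains a node of $\alpha$ and a node of $\beta$. With their conjugates, these are $2J_0$ distinct groups that contain no node of $\alpha_0$ or $\beta_0$. Hence $p\ge p_0+2J_0$ and $q\ge q_0+2J_0$, a contradiction.

*Step 3: counting.* A family of closed intervals with no more than $J$ pairwise disjoint members can be pierced by $J$ points; repeatedly take the leftmost right endpoint. Pierce the intervals of the free nodes in this way, and round the points to multiples of $\pi/N$. There are at most $(N+1)^J$ outcomes. Adjoin their negatives and $\Omega_0$ to form a set $\Omega$ of $O(k)$ frequencies.

With $D(\zeta)=1-|\zeta|+1/N$, every node satisfies
$$|\zeta_l-e^{i\omega}|\le3L^2D(\zeta_l)\quad\text{for some }\omega\in\Omega.$$
For each $\omega$, split this region into $O(\log N)$ pieces according to the dyadic size of $D$. Each piece has a subset of $O(L^8)$ points $\tilde\zeta$ that approximates it within $L^{-2}D(\tilde\zeta)$. Thus at most $(N+1)^JL^{9k}$ tuples $(\tilde\zeta_l)$ are needed.

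Put $Q=\prod_l(1-\zeta_lz)$ and $\tilde Q=\prod_l(1-\tilde\zeta_lz)$. Since
$$\Big|\frac{1-\zeta z}{1-\tilde\zeta z}-1\Big|_{1,N}\le\frac{2|\zeta-\tilde\zeta|}{D(\tilde\zeta)}\le2L^{-2},$$
we have $|Q/\tilde Q-1|_{1,N}\le3kL^{-2}$.

By (2.2), $zF'=P/Q$ for a polynomial $P$ with $\deg P\le k$ and $P(0)=0$. Define $\tilde F$ by $z\tilde F'=P/\tilde Q=(Q/\tilde Q)zF'$ and $\tilde F(0)=0$. Comparing coefficients and using Young's inequality gives
$$|\tilde F-F|_{2,N}\le3kL^{-2}|F|_2\le N^{-1/2}/(4L).$$
For a given $\tilde Q$, the series $\tilde F$ lies in a complex linear space of dimension $k$, within the ball of radius $2\kappa^AN^{-1/2}$. This ball is covered by $(C\kappa^AL)^{2k}\le L^{3k}$ balls of radius $N^{-1/2}/(4L)$. The first partition follows.

For the second partition, approximate each node within $L^{-3}$ by one of $O(L^6)$ points of the closed disc. Then $|Q/\tilde Q-1|_{1,L}\le3kL^{-2}$, and the same argument applies with the norm $|\cdot|_{2,L}$. ∎
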